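# Degree-Weighted Anchored Momentum for Distributed Nonconvex Composite Optimization: Linear Speedup and Near-Optimal Communication on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic nonconvex optimization over a network of $n$ agents, each holding its own nonsmooth convex regularizer. For this problem, Zhang, Xiong, Xu, You and Shi state the rate $\tilde O(K^{-2/3})$ for the squared KKT residual. Their constant involves the maximum degree, and their bound does not improve with $n$. We give a method that uses one sample and one transmitted vector per iteration and has residual per agent
$$O\big((\sigma/(nK))^{2/3}+\sigma^2/K+\kappa^{1/3}K^{-2/3}\big)$$
on every connected graph. Here $\sigma$ is the noise level, and $\kappa$ can be taken to be the average degree after one final aggregation over a spanning tree. The bound contains no logarithm, spectral gap or maximum degree. When agreement is required across the whole network, we determine the round complexity on every graph, for small $\epsilon$ and zero-respecting algorithms. Up to a factor $\sqrt{\log n}$, it is $\sqrt{\mathfrak s}\,\epsilon^{-3/2}$, where $\mathfrak s$ is the largest variance of a 1-Lipschitz function on the graph. The bounds match up to constants on trees, rings, hypercubes and expanders.

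## I. Introduction

Agents that fit a shared model over a network often differ in their constraints and penalties as well as in their data. This leads to the problem
$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n\big(f_i(x)+h_i(x)\big),\qquad f_i(x)=\mathbb E f_i(x,\xi_i),\tag{1}$$
where $f_i$ is smooth and possibly nonconvex, and $h_i$ is proper, closed and convex. Only agent $i$ can sample gradients of $f_i$ or evaluate the proximal map of $h_i$. Throughout, $\epsilon$ bounds a *squared* residual.

For a single agent, recursive momentum (STORM) [2] attains the optimal sample exponent $\epsilon^{-3/2}$ [3]. When all agents share one regularizer, ProxGT-SR-O [4] and DEEPSTORM [5] divide this work among the agents. Their guarantees depend on the spectral gap of a mixing matrix, and they do not cover private regularizers.

Private regularizers make (1) a linearly constrained composite problem. In the centralized deterministic case, accelerated penalty methods need $O(\epsilon^{-3/2})$ iterations [6]. For a Lipschitz nonsmooth term, a single loop attains $O(\epsilon^{-5/4})$ [7], the optimal order for the related minimax problem [8], [9]. The closest work to ours is HSM-ADMM [1], which combines STORM with step sizes scaled by node degrees. Its main theorem states the rate $\tilde O(K^{-2/3})$ for (1). The constant contains a Laplacian eigenvalue larger than the maximum degree $d_{\max}$, and there is no speedup in $n$.

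Classical network lower bounds [10], [11] match spectral upper bounds on selected graphs, such as paths. For decentralized SGD, the spectral gap is known to be a pessimistic description of the network [12], [13]. We ask which property of a given graph determines the cost of (1).

**Table I.** Leading terms for fixed smoothness, initial gap and noise. The graph parameters are defined in Section II.

| Method | Regularizers | Samples per agent | Rounds | Graph parameter |
|---|---|---|---|---|
| ProxGT-SR-O [4] | common | $n^{-1}\epsilon^{-3/2}$ | $\tilde O(\epsilon^{-1})$ | spectral gap |
| HSM-ADMM [1] | private | $\tilde O(\epsilon^{-3/2})$ | $\tilde O(\epsilon^{-3/2})$ | $d_{\max}$ |
| Theorem 2 (criterion of [1]) | private | $n^{-1}\epsilon^{-3/2}+\epsilon^{-1}$ | $\sqrt\kappa\,\epsilon^{-3/2}$ | $\kappa=\min\{\bar d,\chi\}$ |
| Theorem 3 (global agreement) | private | $n^{-1}\epsilon^{-3/2}+\epsilon^{-1}$ | $\sqrt\chi\,\epsilon^{-3/2}$ | $\chi=O(\mathfrak s\log n)$ |
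| Theorem 4 (lower bound) | private | $n^{-1}\epsilon^{-3/2}$ | $\sqrt{\mathfrak s}\,\epsilon^{-3/2}$ | $\mathfrak s$ |

Our contributions are the following.

1. **Linear speedup without a spectral gap.** For the criterion of [1], we remove the logarithm and divide the leading sample cost by $n$. On any connected graph with $n\ge\epsilon^{-1/2}$, each agent needs only $O(\epsilon^{-1})$ samples.
2. **Averages in place of maxima.** The average degree replaces the maximum degree. For global agreement, the root-mean-square smoothness constant also replaces the largest one.
3. **A lower bound on every graph.** We turn any 1-Lipschitz function on the graph into a hard family of private constraints. The resulting bound matches our method within $O(\sqrt{\log n})$.

Section II sets up the problem and Section III develops the method. Section IV states the results, Section V evaluates them on specific graphs, and Section VI concludes. Proofs are in the Appendix.

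**Notations.** Bold vectors stack $n$ blocks in $\mathbb R^p$, and $\bar x$ is the mean of the blocks of $\mathbf x$. Graph matrices act blockwise. We write $\|\mathbf x\|_Q^2=\mathbf x^{\mathrm T}Q\mathbf x$, $F(\mathbf x)=\sum_if_i(x_i)$, $H(\mathbf x)=\sum_ih_i(x_i)$ and $\Psi=F+H$. Also, $\mathrm{prox}^t_h(x)=\arg\min_u\{h(u)+\|u-x\|^2/(2t)\}$. The letters $C$ and $c_0$ denote positive absolute constants, whose values may change between lines.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ have edge-by-node incidence matrix $M$, diameter $D$ and average degree $\bar d$. Let $\mathrm{mad}(\mathcal G)$ be the largest average degree of a subgraph. It is below 2 for trees and below 6 for planar graphs.

Edge weights $c_{ij}\ge0$ define degrees $d_i=\sum_jc_{ij}$ and a Laplacian $\Lambda$, with $\|\mathbf x\|_\Lambda^2=\sum_{\{i,j\}\in\mathcal E}c_{ij}\|x_i-x_j\|^2$. Write $\lambda_2$ for the second smallest eigenvalue of an $n\times n$ Laplacian, and put
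$$\chi=\min_{c}\Big\{\tfrac1n\sum_id_i:\ \lambda_2(\Lambda)\ge1\Big\},\qquad \mathfrak s=\max_{\phi:\mathcal V\to\mathbb R}\big\{\operatorname{Var}\phi:\ |\phi(i)-\phi(j)|\le1\text{ on }\mathcal E\big\}.$$
The variance is over a uniformly random vertex. The first problem is the fastest-mixing problem of [14]. The second quantity is the spread constant of [15]. The next lemma collects standard comparisons.

**Lemma 1.** For connected $\mathcal G$, we have $2\mathfrak s\le\chi\le C\mathfrak s\log n$. For every vertex $o$ and every weighting with $\lambda_2(\Lambda)>0$,
$$\chi\le\frac2n\sum_i\operatorname{dist}(i,o)^2,\qquad\chi\le\frac{\lambda_{\max}(\Lambda)}{\lambda_2(\Lambda)}.$$
On trees, $\chi\le4\mathfrak s$.

*Proof:* See Appendix A.

### B. Problem Formulation

Following [1], we write (1) as the minimization of $F(\mathbf x)+H(\mathbf y)$ subject to $A\mathbf x+B\mathbf y=0$, where $A=[M;I]$ and $B=[0;-I]$. With $\boldsymbol\lambda=[\boldsymbol\alpha;\boldsymbol\beta]$, the Lagrangian is
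$$\mathcal L(\mathbf x,\mathbf y,\boldsymbol\lambda)=F(\mathbf x)+H(\mathbf y)-\langle\boldsymbol\lambda,A\mathbf x+B\mathbf y\rangle.$$
In one *round*, our method sends at most one vector in $\mathbb R^p$ in each direction along each edge. Weights and parameters are fixed in advance.

### C. Assumptions

All agents start at a common point $x^0\in\bigcap_i\operatorname{dom}h_i$. We write $\mathbf x^0=\mathbf 1\otimes x^0$.

**Assumption 1 (Network).** $\mathcal G$ is connected and undirected, with $n\ge2$.

**Assumption 2 (Smoothness).** $\mathbb E\|\nabla f_i(x,\xi_i)-\nabla f_i(y,\xi_i)\|^2\le L_i^2\|x-y\|^2$.

**Assumption 3 (Lower boundedness).** $\Psi(\mathbf x^0)-\inf_{\mathbb R^{np}}\Psi\le n\Delta$.

**Assumption 4 (Oracle).** Samples are independent across agents and draws. The stochastic gradient of agent $i$ is unbiased, with variance at most $\sigma_i^2$. We put $\sigma^2=\frac1n\sum_i\sigma_i^2$.

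Assumption 3 holds for nonnegative losses and regularizers. It is stronger than the assumption written in [1], which bounds only the objective of (1), although the proof there also uses a lower bound on a Lyapunov function away from consensus. Proposition 1 shows when the weaker assumption suffices, and that in general it permits no dimension-free bound. We assume neither a constraint qualification nor bounded data heterogeneity.

## III. Algorithm Development

### A. Penalized Model

Fix edge weights and parameters $\ell\ge L>0$, $\kappa\ge1/2$ and $T\ge1$. Set
$$\pi_i=1+\frac{d_i}{\kappa}+\frac{L_i^2}{L^2},\quad\Pi=\operatorname{diag}(\pi_i),\quad\rho=\frac{\ell^2T}{L},\quad P=L\Pi+\rho\Lambda,\quad\theta=\Big(1+\frac{2\kappa\rho}{L}\Big)^{-1/2}.$$
Write $|\cdot|=\|\cdot\|_{L\Pi}$ and $\|\cdot\|_*=\|\cdot\|_{P^{-1}}$. Since $\Lambda\preceq2\operatorname{diag}(d_i)$,
$$L\Pi\preceq P\preceq\theta^{-2}L\Pi,\qquad L_i\le L\pi_i/2,\qquad L_i^2\le L^2\pi_i,\qquad\theta^{-1}\le2\sqrt{\kappa T}\,\ell/L.\tag{2}$$

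We work with the penalized objective $\Psi_\rho=\Psi+\frac\rho2\|\cdot\|_\Lambda^2$. Given an anchor $\mathbf z$ and an estimate $\mathbf v$ of $\nabla F(\mathbf z)$, its model is
$$q(\mathbf x;\mathbf z,\mathbf v)=\langle\mathbf v,\mathbf x-\mathbf z\rangle+\tfrac12|\mathbf x-\mathbf z|^2+\tfrac\rho2\|\mathbf x\|_\Lambda^2+H(\mathbf x).$$
The smooth part has Hessian $P$. Scaling steps by degree is an idea of [1]. We also scale the pull toward the anchor, which makes the condition number $\theta^{-2}$ independent of $d_{\max}$.

### B. Accelerated Updates

Let $q=\varphi+H$, where $\varphi$ is $\mu$-strongly convex and $\mu\theta^{-2}$-smooth in $|\cdot|$. One step $\mathrm{Acc}(q,\mu,\theta)$ of Nesterov's method [16] uses $\eta_i=\mu L\pi_i/\theta^2$ and maps $(\mathbf x,\mathbf u)$ to $(\mathbf x^+,\mathbf u^+)$ by
$$\mathbf w=\frac{\mathbf x+\theta\mathbf u}{1+\theta},\qquad x_i^+=\mathrm{prox}_{h_i}^{1/\eta_i}\Big(w_i-\frac{\nabla_i\varphi(\mathbf w)}{\eta_i}\Big),\qquad\mathbf u^+=\mathbf x+\frac{\mathbf x^+-\mathbf x}{\theta}.$$
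For our model,
$$\nabla_i\varphi(\mathbf w)=v_i+L\pi_i(w_i-z_i)+\rho\sum_jc_{ij}(w_i-w_j),$$
so agent $i$ transmits only $w_i$. Slowly moving anchors appear in [17], [18], and accelerated tracking of a moving subproblem appears in [7].

### C. Stochastic Recursive Momentum

We apply STORM at the anchors. Choose $\tau\le1$ with
$$\tau\ge\tau_0:=\max_i\big[(I+T\Lambda)^{-1}\big]_{ii}.$$
Choose positive integers $r,b,b_0,K$, and set
$$\vartheta=1-(1-\theta)^r,\qquad\gamma=T/K,\qquad a=256\tau\gamma^2/b.$$
We require
$$K\ge64T/\vartheta.\tag{3}$$

**Algorithm 1 (Degree-weighted anchored momentum).**

1. Set $\mathbf z^0=\mathbf u^0=\mathbf x^0$. Let $v_i^0$ be the average of $b_0$ stochastic gradients at $x^0$. Draw a common index $t$ uniformly from $\{0,\dots,K-1\}$, independently of all samples.
2. For $k=0,\dots,t-1$:
   - Obtain $(\mathbf x^{k+1},\mathbf u^{k+1})$ from $(\mathbf x^k,\mathbf u^k)$ by $r$ steps $\mathrm{Acc}(q^k,1,\theta)$, where $q^k=q(\cdot\,;\mathbf z^k,\mathbf v^k)$.
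   - Set $z_i^{k+1}=z_i^k+\gamma(x_i^{k+1}-z_i^k)$.
   - Let $g_i(\cdot)$ be the average gradient of $b$ fresh samples, and set $v_i^{k+1}=g_i(z_i^{k+1})+(1-a)(v_i^k-g_i(z_i^k))$.
3. Let $\hat v_i$ be the average of $b_0$ fresh stochastic gradients at $z_i^t$. Run the terminal phase below.

For $r=b=1$, step 2 is a single loop with one sample and one message per iteration. The two averages of size $b_0$ can be accumulated one sample at a time.

### D. Terminal Phase

This phase converts a small model gap into a small subgradient, using recursive regularization [19], [20]. Put $q_0=q(\cdot\,;\mathbf z^t,\hat{\mathbf v})$, $\mathbf p^0=\mathbf z^t$ and $J=\lceil\log_2\theta^{-2}\rceil$.

For $j=0,\dots,J-1$, let $\theta_j=(1+2^{-j}\theta^{-2})^{-1/2}$. Run $\lceil3/\theta_j\rceil$ steps $\mathrm{Acc}(q_j,2^j,\theta_j)$ from $\mathbf x=\mathbf u=\mathbf p^j$. Call the resulting $\mathbf x$-iterate $\mathbf p^{j+1}$, and set
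$$q_{j+1}=q_j+2^{j-1}|\cdot-\mathbf p^{j+1}|^2.$$

Finally, take one proximal gradient step on $q_J=\varphi_J+H$ from $\mathbf p^J$, with $\eta_i=2^{J+1}L\pi_i$. Its result $\hat{\mathbf x}$ comes with the subgradients
$$s_i=\eta_i(p_i^J-\hat x_i)-\nabla_i\varphi_J(\mathbf p^J)\in\partial h_i(\hat x_i).$$
Return $\hat{\mathbf x}$, $\mathbf s$ and $\hat{\mathbf g}=\hat{\mathbf v}+\mathbf s+\rho\Lambda\hat{\mathbf x}$.

## IV. Convergence Analysis

### A. Optimality Condition and Stationarity

**Definition 1.** The *KKT residual* is the criterion of [1], divided by $n$:
$$\mathcal K=\tfrac1n\operatorname{dist}^2(0,\partial\mathcal L)=\tfrac1n\Big(\|\nabla F(\mathbf x)-M^{\mathrm T}\boldsymbol\alpha-\boldsymbol\beta\|^2+\operatorname{dist}^2(-\boldsymbol\beta,\partial H(\mathbf y))+\|M\mathbf x\|^2+\|\mathbf x-\mathbf y\|^2\Big).$$
The *global residual* is
$$\mathcal R(\mathbf x)=\operatorname{dist}^2\Big(0,\frac1n\sum_i\big(\nabla f_i(x_i)+\partial h_i(x_i)\big)\Big)+\frac{L^2}n\sum_i\|x_i-\bar x\|^2.$$

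The first measures disagreement between neighbors. The second measures it across the whole network.

### B. Key Lemmas

The first lemma explains the speedup. The number $1/\tau_0$ plays the role of the effective number of neighbors in [12].

**Lemma 2.** We always have $1/n\le\tau_0\le1$. For unit weights, $\tau_0\le1/n+2/\sqrt T$. If $\lambda_2(\Lambda)\ge1$, then $\tau_0\le1/n+1/T$.

*Proof:* See Appendix B.

For $q$ as in Section III-B, with minimizer $\mathbf x^\star$, define
$$G_q(\mathbf x)=q(\mathbf x)-q(\mathbf x^\star),\qquad V_q(\mathbf x,\mathbf u)=G_q(\mathbf x)+\tfrac\mu2|\mathbf u-\mathbf x^\star|^2.$$

**Lemma 3.** (a) One step $\mathrm{Acc}(q,\mu,\theta)$ multiplies $V_q$ by at most $1-\theta$.

(b) Let $q$ be a model from Section III-A, with $\mu=1$, and let $\tilde q=q+\langle\boldsymbol\delta,\cdot\rangle+\text{const}$. Then, pointwise,
$$\sqrt{G_{\tilde q}}\le\sqrt{G_q}+\|\boldsymbol\delta\|_*/\sqrt2,\qquad\sqrt{V_{\tilde q}}\le\sqrt{V_q}+\|\boldsymbol\delta\|_*.$$

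*Proof:* See Appendix C.

For the analysis, continue step 2 for $K$ iterations. Put
$$G^k=G_{q^k}(\mathbf z^k),\quad V^k=V_{q^k}(\mathbf x^k,\mathbf u^k),\quad S^k=G^k+V^k,\quad\mathbf e^k=\mathbf v^k-\nabla F(\mathbf z^k).$$
Let $\mathsf S_m,\mathsf V_m,\mathsf E_m$ be the sums over $0\le k<m$ of $\mathbb ES^k$, $\mathbb EV^k$ and $\mathbb E\|\mathbf e^k\|_*^2$, respectively. Define
$$\nu=\frac{\tau n\sigma^2}{L}\Big(\frac1{b_0}+\frac{2a}b\Big).$$

**Lemma 4.** Under Assumptions 1, 2, 4 and condition (3), for $m\le K$,
$$\mathsf E_m\le m\nu+\frac{\mathsf S_m}{32},\qquad\mathsf V_m\le\frac2\vartheta\mathbb EV^0+\frac{m\nu}2+\frac{\mathsf S_m}{32}.$$

*Proof:* See Appendix D.

### C. Lyapunov Function and Descent Property

We use $\Psi_\rho(\mathbf z^k)$ as the Lyapunov function. Assumption 3 enters only through the weaker inequality
$$\Psi(\mathbf x)\ge\Psi(\mathbf x^0)-n\Delta-\frac\rho4\|\mathbf x\|_\Lambda^2-\frac L{32T}\|\mathbf x-\mathbf x^0\|^2\quad\text{for all }\mathbf x.\tag{4}$$

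**Lemma 5.** Under the hypotheses of Lemma 4 and (4), for $m\le K$,
$$\rho\,\mathbb E\|\mathbf z^m\|_\Lambda^2+\gamma\mathsf S_m\le8n\Delta+16T\nu.$$

*Proof:* See Appendix E.

### D. Global Convergence Rate

**Theorem 1.** Suppose Assumptions 1–4 and (3) hold. Algorithm 1 uses at most $rK+20/\theta+2$ rounds and $bK+2b_0$ samples per agent. Its output satisfies
$$\mathbb E\Big[\|\hat{\mathbf g}\|_{\Pi^{-1}}^2+\|\nabla F(\hat{\mathbf x})-\nabla F(\mathbf z^t)\|^2+\ell^2\|\hat{\mathbf x}\|_\Lambda^2\Big]\le Cn\mathcal M,$$
where
$$\mathcal M=\frac{L\Delta}T+\frac{\tau\sigma^2}{b_0}+\Big(\frac{\tau\sigma T}{bK}\Big)^2.$$

*Proof:* See Appendix F.

**Remark 1 (Local tuning).** Take unit weights, $\kappa=\tau=L=\ell=r=b=1$, $b_0=K\ge128$ and $T=(K/128)^{2/3}$. Agent $i$ then needs only $d_i$, $L_i$, $K$ and the stopping index, and $\mathcal M=O((\Delta+\sigma^2)K^{-2/3})$. Stability therefore requires no global graph information. The sharper bounds below use such information for tuning.

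The norm $\|\cdot\|_{\Pi^{-1}}$ discounts residuals at high-degree agents. To bound the unweighted residual $\mathcal K$, we adjust the edge multipliers so that these residuals move to other agents. There are three options.

| Option | Weights | $\kappa$ | Additional rounds, paid once |
|---|---|---|---|
| (a) | unit | any bound on $\mathrm{mad}(\mathcal G)$ | $O(\log n)$ |
| (b) | unit | $\bar d$ | $O(D)$ |
| (c) | attaining $\chi$ | $\chi$ | $O(D)$ |

**Theorem 2 (KKT rate).** Suppose Assumptions 1–4 hold, $L_i\le L$ for all $i$, and $\ell\ge\max\{1,L\}$. Choose any of the three options and put
$$\epsilon_K=\Big(\frac{L\Delta\sigma}{nK}\Big)^{2/3}+\frac{\sigma^2}K+\frac{26\,\Delta(\kappa L\ell^2)^{1/3}}{K^{2/3}}.$$
If $\epsilon_K\le L\Delta$, run Algorithm 1 with $r=b=1$, $b_0=K$, $T=L\Delta/\epsilon_K$ and $\tau=\min\{1,1/n+2/\sqrt T\}$. After at most $3K$ samples per agent and $2K$ rounds, plus the additional rounds, the agents hold $(\mathbf x,\mathbf y,\boldsymbol\lambda)$ with
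$$\frac1n\,\mathbb E\operatorname{dist}^2\big(0,\partial\mathcal L(\mathbf x,\mathbf y,\boldsymbol\lambda)\big)\le C\epsilon_K.$$
Moreover, for any $\epsilon\le L\Delta$, suitable parameters give $\mathbb E\mathcal K\le\epsilon$ with
$$O\Big(\frac{L\Delta\sigma}{n\epsilon^{3/2}}+\frac{\sigma^2+L\Delta}\epsilon\Big)\text{ samples per agent and }O\Big(\sqrt\kappa\,\frac\ell L\Big(\frac{L\Delta}\epsilon\Big)^{3/2}\Big)\text{ rounds},$$
again plus the additional rounds.

*Proof:* See Appendix G.

**Remark 2 (Comparison with HSM-ADMM).** Compared with [1, Theorem 2], the logarithm and the maximum degree have disappeared, and the leading noise term gains a factor $n^{-2/3}$. We use no result from [1]. The proof of its Lemma 1 applies $\|A^{\mathrm T}u\|\ge\|u\|$, valid on the range of $A$, to a multiple of $A\mathbf x+B\mathbf y$, which need not lie in that range. Our argument needs no bound on multiplier increments.

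**Theorem 3 (Global agreement).** Suppose Assumptions 1–4 hold, $\frac1n\sum_iL_i^2\le L^2$ and $\epsilon\le L\Delta$. With weights attaining $\chi$ and suitable parameters, Algorithm 1 gives $\mathbb E\mathcal R(\hat{\mathbf x})\le\epsilon$ in
$$O\big(\sqrt\chi\,(L\Delta/\epsilon)^{3/2}\big)\text{ rounds},$$
using
$$O\Big(\frac{L\Delta\sigma}{n\epsilon^{3/2}}+\frac{\sigma^2}{n\epsilon}+\frac{L\Delta}\epsilon+\frac{\sigma^2}{L\Delta}\Big)\text{ samples per agent}.$$
No additional rounds are needed.

*Proof:* See Appendix H.

### E. Lower Bounds

We use the distributed form of the *zero-respecting* model of [21]. Agents start at 0. A coordinate becomes known to an agent when it is nonzero in a gradient, proximal output or message that the agent receives. Its queries, messages and primal outputs must be supported on its known coordinates. The number of local operations and messages per round is unrestricted. Algorithm 1 and HSM-ADMM, started at 0, belong to this class.

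**Theorem 4.** Fix any connected graph with $n\ge2$, any $L,\Delta>0$, and $\epsilon\le c_0L\Delta/n$. The following hold in the worst case over problems of arbitrary dimension that satisfy Assumptions 2–4 with $L_i=L$.

(a) A zero-respecting algorithm needs $\Omega(\sqrt{\mathfrak s}\,(L\Delta/\epsilon)^{3/2})$ rounds to reach $\mathbb E\mathcal R\le\epsilon$. This holds even with exact gradients and identical $f_i$.

(b) Any algorithm in the stochastic oracle model of [3] needs $\Omega\big(L\Delta\sigma/(n\epsilon^{3/2})+\sigma^2/(n\epsilon)\big)$ samples per agent.

(c) If $L=1$ and $\lambda_2(M^{\mathrm T}M)\ge1$, both bounds also hold for reaching $\mathbb E\mathcal K\le\epsilon$. That task further requires $\Omega(\sigma^2/\epsilon)$ samples per agent.

*Proof:* See Appendix I. Part (b) is a direct consequence of [3].

**Remark 3 (Optimality on every graph).** Suppose each time step allows one sample and one round, as in [1]. For $\epsilon\le c_0L\Delta/n$, Theorems 3 and 4 and Lemma 1 show that the optimal zero-respecting time to reach $\mathbb E\mathcal R\le\epsilon$ has order
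$$\sqrt{\mathfrak s}\Big(\frac{L\Delta}\epsilon\Big)^{3/2}+\frac{L\Delta\sigma}{n\epsilon^{3/2}}+\frac{\sigma^2}{n\epsilon},$$
up to a factor $\sqrt{\log n}$ in the first term only.

**Proposition 1.** Replace Assumption 3 by the requirement that the objective of (1) has initial gap at most $n\Delta_0$, and let $L_i\le L$.

(a) Suppose $h_i=h+\tilde h_i$, where $h$ is a common convex function and each $\tilde h_i$ is $Z$-Lipschitz. Suppose also that $\|\nabla F(\mathbf x^0)\|\le\sqrt nZ$. If $\ell^2\lambda_2(\Lambda)\ge36L^2$, then (4) holds with $\Delta=\Delta_0+2Z^2/(LT)$. Hence Theorem 3, and option (c) of Theorem 2 with $\ell\ge6L$, hold with $\Delta=2\Delta_0$ for accuracies at most $(L\Delta_0/Z)^2$.

(b) For general $h_i$, no number of rounds depending only on $L$, $\Delta_0$ and $\mathcal G$ lets a zero-respecting algorithm guarantee $\mathcal R\le c_0L\Delta_0$, even without noise.

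*Proof:* See Appendix J.

## V. Examples

These examples are analytic; we report no experiments. We suppress $L$ and $\Delta$.

**Trees and planar graphs.** Option (a) reaches $\mathbb E\mathcal K\le\epsilon$ in $O(\epsilon^{-3/2}+\log n)$ rounds, whatever the degrees and diameter.

**Bottlenecks.** Suppose one edge separates two constant fractions of the vertices. Testing with the indicator of one side gives $\lambda_{\max}(\Lambda)/\lambda_2(\Lambda)=\Omega(n)$ for every weighting. A bound based on accelerated gossip therefore pays a factor $\Omega(\sqrt n)$. Our factor $\sqrt\chi$ is $\Theta(1)$ for two stars joined at their centers and $\Theta(\log n)$ for a complete binary tree. Both are optimal.

**Remote agents.** Attach a path of length $\lfloor n^{1/3}\rfloor$ to a star. Then $\chi=O(1)$ by Lemma 1, so the round bound in Theorem 3 stays bounded as the diameter grows.

**Other tight cases.** On rings, $\mathfrak s$ and $\chi$ are $\Theta(n^2)$; take $\phi$ to be the distance from a vertex. On hypercubes they are $\Theta(\log n)$; take the Hamming weight. On expanders they are $\Theta(1)$; take a balanced indicator. Lemma 1 supplies the upper bounds.

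**The degree factor is necessary.** Take $k\ge2$ layers of $k^2$ vertices and join consecutive layers completely. The nonzero Laplacian eigenvalues are vertex degrees or have the form $4k^2\sin^2(\pi j/(2k))$ with $1\le j<k$. Thus $\lambda_2\ge4$. All degrees lie in $[k^2,2k^2]$, and the layer index gives $\mathfrak s\ge(k^2-1)/12$. By Theorem 4(c), with $L=\ell=1$ and small $\epsilon$, all three terms of $\epsilon_K$ are optimal on these graphs under each option.

## VI. Conclusions

Weighting both the step and the anchor by degree gives linear speedup for (1), with no dependence on the spectral gap or maximum degree. For global agreement, the spread constant determines the round complexity on every graph within a factor $\sqrt{\log n}$. It remains open whether this factor can be removed, and whether the round lower bound extends to larger $\epsilon$ or beyond zero-respecting algorithms.

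## Appendix

### A. Proof of Lemma 1

If $\lambda_2(\Lambda)\ge1$ and $\phi$ is 1-Lipschitz, then $n\operatorname{Var}\phi\le\|\phi\|_\Lambda^2\le\frac12\sum_id_i$. Hence $2\mathfrak s\le\chi$.

Semidefinite duality [14] gives vectors $u_i$ with $\|u_i-u_j\|\le1$ on edges and $\frac1n\sum_i\|u_i-\bar u\|^2=\chi/2$. Put $\phi(i)=\langle g,u_i\rangle$ with $g$ standard Gaussian. Then
$$\chi/2=\mathbb E\operatorname{Var}\phi\le\mathfrak s\,\mathbb E\max_{\{i,j\}\in\mathcal E}\langle g,u_i-u_j\rangle^2\le C\mathfrak s\log n.$$
The same vectors give $\chi/2\le\frac1n\sum_i\|u_i-u_o\|^2\le\frac1n\sum_i\operatorname{dist}(i,o)^2$. Rescaling any weighting by $1/\lambda_2(\Lambda)$ gives the spectral bound.

On a tree, choose $o$ so that every branch at $o$ has at most $n/2$ vertices. Put $\phi(i)=\pm\operatorname{dist}(i,o)$, with an independent uniform sign for each branch. Cauchy–Schwarz on each branch gives
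$$\mathbb E\operatorname{Var}\phi\ge\frac1{2n}\sum_i\operatorname{dist}(i,o)^2\ge\chi/4.\qquad\blacksquare$$

### B. Proof of Lemma 2

The first and last claims follow from the spectral decomposition of $\Lambda$.

For unit weights, take a connected set containing $i$ with $m=\min\{n,\lceil\sqrt T\rceil\}$ vertices. Given $u\in\mathbb R^n$, some vertex of this set has $u_j^2\le\|u\|^2/m$. It is joined to $i$ by at most $m-1$ edges. Hence
$$u_i^2\le\Big(\frac{\|u\|}{\sqrt m}+\sqrt{m-1}\,\|u\|_\Lambda\Big)^2\le\Big(\frac1m+\frac{m-1}T\Big)\|u\|_{I+T\Lambda}^2.$$
The coefficient is at most $1/n+2/\sqrt T$. The claim follows from $[Q^{-1}]_{ii}=\max_{u\ne0}u_i^2/\|u\|_Q^2$. $\blacksquare$

### C. Proof of Lemma 3

(a) Rescale the norm so that $\mu=1$. The proximal gradient inequality gives, for every $\mathbf p$,
$$q(\mathbf x^+)\le q(\mathbf p)+\frac{1-\theta^2}{2\theta^2}|\mathbf p-\mathbf w|^2-\frac1{2\theta^2}|\mathbf p-\mathbf x^+|^2.$$
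Take $\mathbf p=(1-\theta)\mathbf x+\theta\mathbf x^\star$. Then
$$\mathbf p-\mathbf x^+=\theta(\mathbf x^\star-\mathbf u^+),\qquad\mathbf p-\mathbf w=\theta\,\frac{(\mathbf x^\star-\mathbf u)+\theta(\mathbf x^\star-\mathbf x)}{1+\theta}.$$
By convexity, the middle term of the inequality is at most
$$\tfrac{1-\theta}2|\mathbf u-\mathbf x^\star|^2+\tfrac{\theta(1-\theta)}2|\mathbf x-\mathbf x^\star|^2.$$
Strong convexity gives $G_q(\mathbf p)\le(1-\theta)G_q(\mathbf x)-\frac{\theta(1-\theta)}2|\mathbf x-\mathbf x^\star|^2$. Adding the two bounds proves (a).

(b) We have $G_q(\mathbf x)\ge\frac12\|\mathbf x-\mathbf x^\star\|_P^2$. Thus, for any $\mathbf x'$,
$$\begin{aligned}\tilde q(\mathbf x)-\tilde q(\mathbf x')&\le G_q(\mathbf x)+\langle\boldsymbol\delta,\mathbf x-\mathbf x^\star\rangle+\langle\boldsymbol\delta,\mathbf x^\star-\mathbf x'\rangle-\tfrac12\|\mathbf x'-\mathbf x^\star\|_P^2\\&\le G_q(\mathbf x)+\|\boldsymbol\delta\|_*\sqrt{2G_q(\mathbf x)}+\tfrac12\|\boldsymbol\delta\|_*^2.\end{aligned}$$
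This is the first inequality. By strong convexity, the minimizer moves by at most $\|\boldsymbol\delta\|_*$ in $\|\cdot\|_P$, and hence also in $|\cdot|$. The triangle inequality in $\mathbb R^2$ gives the second inequality. $\blacksquare$

### D. Proof of Lemma 4

By (3), $\gamma\le\vartheta/64$ and $a\le\vartheta^2/16$. Put $\mathbf d^k=\mathbf z^{k+1}-\mathbf z^k$. Lemma 3(a) gives $G_{q^k}(\mathbf x^{k+1})\le V^k$. Strong convexity then gives
$$\|\mathbf x^{k+1}-\mathbf z^k\|_P^2\le4S^k,\qquad\|\mathbf d^k\|_P^2\le4\gamma^2S^k.\tag{5}$$
Also $G_{q^k}(\mathbf z^{k+1})\le S^k$. Together with Lemma 3(b) and the estimates below, this shows inductively that all expectations are finite.

*Estimation error.* We have $\mathbf e^{k+1}=(1-a)\mathbf e^k+\boldsymbol\zeta^k$, where, with $\tilde g_i=g_i-\nabla f_i$,
$$\zeta_i^k=a\,\tilde g_i(z_i^{k+1})+(1-a)\big(\tilde g_i(z_i^{k+1})-\tilde g_i(z_i^k)\big).$$
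Given the past, these blocks are independent and centered. Their second moments are at most $\frac2b(a^2\sigma_i^2+L_i^2\|d_i^k\|^2)$.

Since $P\succeq L(I+T\Lambda)$, the diagonal blocks of $P^{-1}$ are at most $(\tau/L)I$. Cross terms between agents vanish in expectation. By (2) and (5),
$$\mathbb E\|\boldsymbol\zeta^k\|_*^2\le\frac{2\tau a^2n\sigma^2}{bL}+\frac{8\tau\gamma^2}b\mathbb ES^k=a\Big(\frac{2\tau an\sigma^2}{bL}+\frac{\mathbb ES^k}{32}\Big).\tag{6}$$
The same argument gives $\mathbb E\|\mathbf e^0\|_*^2\le\tau n\sigma^2/(Lb_0)$. Unrolling
$$\mathbb E\|\mathbf e^{k+1}\|_*^2\le(1-a)\mathbb E\|\mathbf e^k\|_*^2+\mathbb E\|\boldsymbol\zeta^k\|_*^2$$
and summing proves the bound on $\mathsf E_m$.

*Tracking error.* Up to a constant, $q^{k+1}-q^k$ is linear with coefficient
$$\boldsymbol\delta^k=\boldsymbol\zeta^k-a\mathbf e^k+\big[\nabla F(\mathbf z^{k+1})-\nabla F(\mathbf z^k)-L\Pi\mathbf d^k\big].$$
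By (2), the bracket has $\|\cdot\|_*$-norm at most $\frac32|\mathbf d^k|$. The term $\boldsymbol\zeta^k$ is conditionally centered, and the other terms are determined by the past. Hence (5) and (6) give
$$\mathbb E\|\boldsymbol\delta^k\|_*^2\le a\nu+2a^2\mathbb E\|\mathbf e^k\|_*^2+26\gamma^2\mathbb ES^k.$$

Lemma 3 gives $\sqrt{V^{k+1}}\le(1-\vartheta/2)\sqrt{V^k}+\|\boldsymbol\delta^k\|_*$. By convexity of the square,
$$V^{k+1}\le(1-\vartheta/2)V^k+(2/\vartheta)\|\boldsymbol\delta^k\|_*^2.$$
Summing,
$$\mathsf V_m\le\frac2\vartheta\mathbb EV^0+\frac4{\vartheta^2}\sum_{k<m}\mathbb E\|\boldsymbol\delta^k\|_*^2\le\frac2\vartheta\mathbb EV^0+\frac{m\nu}4+\frac{\mathsf E_m}{32}+\frac{13}{512}\mathsf S_m.$$
Substituting the bound on $\mathsf E_m$ completes the proof. $\blacksquare$

### E. Proof of Lemma 5

Smoothness of $F$, (2), and convexity of $H+\frac\rho2\|\cdot\|_\Lambda^2$ give, for $\mathbf x\in\operatorname{dom}H$ and $0<\gamma'\le1$,
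$$\Psi_\rho\big(\mathbf z^k+\gamma'(\mathbf x-\mathbf z^k)\big)-\Psi_\rho(\mathbf z^k)\le\gamma'\big[q^k(\mathbf x)-q^k(\mathbf z^k)-\langle\mathbf e^k,\mathbf x-\mathbf z^k\rangle\big].\tag{7}$$

First take $k=0$, $\gamma'=1$ and $\mathbf x=\arg\min q^0$. Then $\|\mathbf x-\mathbf z^0\|_P^2\le2G^0$. By Young's inequality, the right side of (7) is at most $-G^0/2+\|\mathbf e^0\|_*^2$. By (4), the left side is at least $-n\Delta-G^0/16$. Since $V^0\le2G^0$, we obtain $\mathbb EV^0\le6(n\Delta+\nu)$.

Next take $\gamma'=\gamma$ and $\mathbf x=\mathbf x^{k+1}$. By (5), the inner product in (7) has absolute value at most $2\|\mathbf e^k\|_*^2+S^k/2$. Therefore
$$\Psi_\rho(\mathbf z^{k+1})-\Psi_\rho(\mathbf z^k)\le\gamma\big(2V^k+2\|\mathbf e^k\|_*^2-S^k/2\big).$$
Cauchy–Schwarz and (5) also give
$$\frac L{32T}\|\mathbf z^m-\mathbf z^0\|^2\le\frac K{32T}\sum_{k<m}\|\mathbf d^k\|_P^2\le\frac\gamma8\sum_{k<m}S^k.$$
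Sum the descent inequality, apply (4) at $\mathbf z^m$, take expectations, and use Lemma 4:
$$\frac\rho4\mathbb E\|\mathbf z^m\|_\Lambda^2-n\Delta-\frac\gamma8\mathsf S_m\le\frac{4\gamma}\vartheta\mathbb EV^0+3T\nu-\frac{3\gamma}8\mathsf S_m.$$
The first term on the right is at most $\frac38(n\Delta+\nu)$. Rearranging proves the lemma. $\blacksquare$

### F. Proof of Theorem 1

*Main loop.* We have $L\nu\le512n\mathcal M$, $\gamma K=T$ and $\ell^2=L\rho/T$. Averaging Lemmas 4 and 5 over $t$ gives
$$\mathbb E\big[LG^t+L\|\mathbf e^t\|_*^2+\ell^2\|\mathbf z^t\|_\Lambda^2\big]\le Cn\mathcal M.$$
Put $\hat{\mathbf e}=\hat{\mathbf v}-\nabla F(\mathbf z^t)$ and $\Gamma=G_{q_0}(\mathbf z^t)$, where $q_0$ is the first model of the terminal phase. As for $\mathbf e^0$, we have $\mathbb E\|\hat{\mathbf e}\|_*^2\le\nu$. Lemma 3(b) gives $\Gamma\le2G^t+\|\hat{\mathbf e}-\mathbf e^t\|_*^2$. Hence $L\,\mathbb E\Gamma\le Cn\mathcal M$.

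*Terminal phase.* The smooth part of $q_j$ is $2^j$-strongly convex and $(\theta^{-2}+2^j)$-smooth in $|\cdot|$. By Lemma 3(a),
$$G_{q_{j+1}}(\mathbf p^{j+1})\le G_{q_j}(\mathbf p^{j+1})\le2e^{-3}G_{q_j}(\mathbf p^j)\le\tfrac18G_{q_j}(\mathbf p^j).$$
Thus $G_{q_j}(\mathbf p^j)\le8^{-j}\Gamma$, and strong convexity gives $|\mathbf p^{j+1}-\mathbf p^j|\le3\cdot4^{-j}\sqrt\Gamma$.

The last step decreases $q_J$ by at least $2^J|\hat{\mathbf x}-\mathbf p^J|^2$, so $|\hat{\mathbf x}-\mathbf p^J|\le4^{-J}\sqrt\Gamma$. Summing distances gives $|\hat{\mathbf x}-\mathbf p^{j+1}|\le4^{-j}\sqrt\Gamma$ for $j<J$.

Consider the subgradient $\boldsymbol\omega=\hat{\mathbf g}+L\Pi(\hat{\mathbf x}-\mathbf z^t)\in\partial q_0(\hat{\mathbf x})$. It equals
$$\boldsymbol\omega=\big(2^{J+1}L\Pi-\nabla^2\varphi_J\big)(\mathbf p^J-\hat{\mathbf x})-\sum_{j<J}2^jL\Pi(\hat{\mathbf x}-\mathbf p^{j+1}).$$
The matrix in parentheses lies between $0$ and $2^{J+1}L\Pi$. Hence $\|\boldsymbol\omega\|_{(L\Pi)^{-1}}\le4\sqrt\Gamma$. Strong convexity of $q_0$ now gives
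$$\|\hat{\mathbf x}-\mathbf z^t\|_P\le\|\boldsymbol\omega\|_*+\sqrt{2\Gamma}\le6\sqrt\Gamma.$$
Using (2), we conclude that
$$\|\hat{\mathbf g}\|_{\Pi^{-1}}^2\le100L\Gamma,\qquad\|\nabla F(\hat{\mathbf x})-\nabla F(\mathbf z^t)\|^2\le36L\Gamma,\qquad\ell^2\|\hat{\mathbf x}-\mathbf z^t\|_\Lambda^2\le36L\Gamma.$$
These inequalities and the main-loop estimates prove the bound.

*Cost.* For $j<J$, we have $\lceil3/\theta_j\rceil\le4\sqrt2\,2^{-j/2}/\theta$. These numbers sum to at most $20/\theta$. The last step and the computation of $\hat{\mathbf g}$ take one round each. $\blacksquare$

### G. Proof of Theorem 2

Set $\mathbf y=\hat{\mathbf x}$ and $\boldsymbol\beta=-\mathbf s$, so the second term of $\mathcal K$ vanishes. We construct $\boldsymbol\alpha$ such that $\mathbf g'=\hat{\mathbf v}+\mathbf s-M^{\mathrm T}\boldsymbol\alpha$ satisfies
$$\|\mathbf g'\|^2\le10\|\hat{\mathbf g}\|_{\Pi^{-1}}^2.\tag{8}$$

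*Option (a).* We use the peeling procedure of [22]. In each round, remove all vertices whose remaining degree is at most $2\kappa$. At least half of the remaining vertices are removed, so this takes $O(\log n)$ rounds. Assign each edge to the endpoint removed first, breaking ties by index. Let $O_i$ be the set of other endpoints of edges assigned to $i$. It has at most $2\kappa$ elements.

Start from $\boldsymbol\alpha=-\rho M\hat{\mathbf x}$, for which $\mathbf g'=\hat{\mathbf g}$. Changing one edge multiplier transfers a vector between the two endpoints. Put $k_i=\hat g_i/(\kappa+d_i)$, and transfer $k_j$ from $j$ to $i$ whenever $j\in O_i$. Then
$$g_i'=\kappa k_i+\sum_{j\in O_i}(k_i+k_j).$$
The coefficients sum to at most $5\kappa$. By Cauchy–Schwarz,
$$\|\mathbf g'\|^2\le5\kappa\sum_i(\kappa+d_i)\|k_i\|^2=5\sum_i\frac{\|\hat g_i\|^2}{1+d_i/\kappa}.$$
This gives (8), since $\pi_i\le2(1+d_i/\kappa)$.

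*Options (b) and (c).* One pass up and one pass down a breadth-first tree compute the mean and all subtree sums of $\hat v_i+s_i$. These determine multipliers on the tree edges that make every $g_i'$ equal to the mean. The mean is $\frac1n\sum_i\hat g_i$, because the blocks of $\Lambda\hat{\mathbf x}$ sum to zero. Since $\sum_i\pi_i\le3n$,
$$\frac1n\Big\|\sum_i\hat g_i\Big\|^2\le3\|\hat{\mathbf g}\|_{\Pi^{-1}}^2,\tag{9}$$
which gives (8).

*Residual.* In options (a) and (b), set $\mathbf x=\hat{\mathbf x}$. In option (c), set every $x_i$ to the mean of $\hat{\mathbf x}$, computed on the same tree. In all cases,
$$\|M\mathbf x\|^2+\|\mathbf x-\mathbf y\|^2\le\|\hat{\mathbf x}\|_\Lambda^2,\qquad\|\nabla F(\mathbf x)-\nabla F(\hat{\mathbf x})\|\le L\|\hat{\mathbf x}\|_\Lambda.$$
The vector in the first term of $\mathcal K$ is $\mathbf g'+\nabla F(\mathbf x)-\nabla F(\mathbf z^t)-\hat{\mathbf e}$, and $\mathbb E\|\hat{\mathbf e}\|^2\le n\sigma^2/b_0$. Theorem 1 therefore yields
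$$\mathbb E\mathcal K\le C(\mathcal M+\sigma^2/b_0).$$

*Parameters.* Let $T=L\Delta/\epsilon$. The stated $\tau$ is admissible in all three options by Lemma 2, and
$$\frac{\tau\sigma T}{\sqrt\epsilon}\le\frac{L\Delta\sigma}{n\epsilon^{3/2}}+\frac{2\sigma\sqrt T}{\sqrt\epsilon}\le\frac{L\Delta\sigma}{n\epsilon^{3/2}}+T+\frac{\sigma^2}\epsilon.\tag{10}$$
For $\epsilon=\epsilon_K$, the last term of $\epsilon_K$ ensures $K\ge128\sqrt\kappa(\ell/L)T^{3/2}$. By (2), this implies (3) with $r=1$. The right side of (10) is at most $3K$, so $\mathcal M+\sigma^2/K\le C\epsilon_K$. The costs follow from Theorem 1.

For the second claim, take
$$r=\lceil1/\theta\rceil,\qquad K=\lceil128T\rceil,\qquad b=1+\lfloor\tau\sigma/\sqrt\epsilon\rfloor,\tag{11}$$
and $b_0=1+\lfloor\sigma^2/\epsilon\rfloor$. Then $\vartheta\ge1/2$, so (3) holds and $\mathbb E\mathcal K\le C\epsilon$. The costs follow from (2) and (10). Finally, replace $\epsilon$ by $\epsilon/C$. $\blacksquare$

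### H. Proof of Theorem 3

Take $\kappa=\chi$, which is at least $(n-1)/n\ge1/2$. Take $\ell=6L$, $T=L\Delta/\epsilon$ and $\tau=\min\{1,1/n+1/T\}$. Use (11), with $b_0=1+\lfloor\tau\sigma^2/\epsilon\rfloor$. Then $\mathcal M\le3\epsilon$. Also $\sum_i\pi_i\le3n$, so (9) holds.

We have
$$\sum_i\big(\nabla f_i(\hat x_i)+s_i\big)=\sum_i\big(\hat g_i+\nabla f_i(\hat x_i)-\nabla f_i(z_i^t)-\hat e_i\big).$$
By independence, $\mathbb E\|\frac1n\sum_i\hat e_i\|^2\le\sigma^2/(nb_0)\le\epsilon$. Since $\lambda_2(\Lambda)\ge1$, the disagreement term of $\mathcal R$ is at most $L^2\|\hat{\mathbf x}\|_\Lambda^2/n$. Theorem 1 and (9) give $\mathbb E\mathcal R\le C\epsilon$.

The method uses $O(T/\theta)=O(\sqrt\chi\,T^{3/2})$ rounds and $O(T+\tau\sigma T/\sqrt\epsilon+\tau\sigma^2/\epsilon)$ samples per agent. Substitute $\tau$, use $\sigma/\sqrt\epsilon\le T+\sigma^2/(L\Delta)$, and rescale $\epsilon$. $\blacksquare$

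### I. Proof of Theorem 4

The objective is a chain in the style of [21]. Linear couplings are used to lengthen such chains in [8], [23], and graph distance is used to delay progress in [10]. Our construction gives each agent a cyclic shift determined by a Lipschitz function on the graph. Notation in this subsection is local.

**Step 1: Constraints.** Variance is convex, and the polytope of 1-Lipschitz functions with $\phi(1)=0$ has integral vertices. After a translation, $\mathfrak s$ is therefore attained by a function $\phi$ whose range is $\{0,\dots,D_0\}$, with $D_0\ge1$. A balanced indicator shows that $\mathfrak s\ge2/9$.

Fix an integer $T\ge n$ and put $N=\lceil\sqrt{\mathfrak sT}\rceil\le2\sqrt{\mathfrak sT}$. A point $x$ consists of $T$ blocks $(a_t,b_t)$, where $a_t$ and $b_t$ are real vectors indexed by $\mathbb Z/4N\mathbb Z$. Let $(Sa)_j=a_{j-1}$. Let $h_i$ be the indicator of the subspace
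$$X_i=\{x:\ b_t=S^{\phi(i)}a_t\text{ for all }t\}.$$
Define the orthonormal linear functionals
$$u_t=N^{-1/2}\sum_{j=0}^{N-1}a_{t,j},\qquad v_t=N^{-1/2}\sum_{j=2N}^{3N-1}a_{t,j}.$$
Let $w_t$ equal $N^{-1/2}$ on every coordinate of block $t$, and zero elsewhere. Then $w_t$ lies in every $X_i$, $\|w_t\|^2=8$, and $u_t(w_t)=v_t(w_t)=1$.

Put $\delta(x)^2=\frac1n\sum_i\operatorname{dist}^2(x,X_i)$. We claim that
$$\sum_t|u_t-v_t|\le4T\delta(x).\tag{12}$$
With $\hat a$ the unitary Fourier transform of $a$, one block contributes to $\delta(x)^2$ the amount
$$\frac1{2n}\sum_i\|b-S^{\phi(i)}a\|^2\ge\frac1{4n^2}\sum_{i,i'}\|S^{\phi(i)}a-S^{\phi(i')}a\|^2=\sum_\omega m(\omega)|\hat a(\omega)|^2,$$
where
$$m(\omega)=\frac1{n^2}\sum_{i,i'}\sin^2\frac{\omega(\phi(i)-\phi(i'))}2.$$
By symmetry, it suffices to consider nonzero frequencies $\omega\in[\pi/(2N),\pi]$.

- If $\omega\le\pi/D_0$, then $m(\omega)\ge2\mathfrak s\omega^2/\pi^2\ge\mathfrak s/(2N^2)\ge1/(8T)$.
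- Otherwise, $k=\lfloor\pi/\omega\rfloor$ lies in $[1,D_0]$, and $k\omega/2\in[\pi/4,\pi/2]$. For each $i$, two terms with $\phi(i')=0$ and $\phi(i')=k$ sum to at least $\frac12\sin^2(k\omega/2)\ge\frac14$. Thus $m(\omega)\ge1/(4n)\ge1/(8T)$.

The functional $u_t-v_t$ has norm $\sqrt2$ and vanishes when $a_t$ is constant. Hence $\sum_t(u_t-v_t)^2\le16T\delta(x)^2$. Cauchy–Schwarz gives (12).

**Step 2: Objective.** Let $\psi(s)$ equal 0 for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and 1 for $s\ge1$. Put
$$U(u)=\int_0^u\psi(|s|)\,ds,\qquad W(v)=\int_0^v\psi(s-1)\,ds,\qquad\Phi(u)=1+u-U(u)\in[\tfrac12,\tfrac32].$$
With $v_0=1$, define
$$g(x)=\sum_{t=1}^T\big[-\psi(v_{t-1})\Phi(u_t)-U(u_t)+W(v_t)\big].$$
Its partial derivatives are
$$\partial_{u_t}g=-\psi(v_{t-1})\big(1-\psi(|u_t|)\big)-\psi(|u_t|),\qquad\partial_{v_t}g=\psi(v_t-1)-\psi'(v_t)\Phi(u_{t+1}),\tag{13}$$
where the last product is absent for $t=T$.

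Each derivative is bounded and Lipschitz and involves at most two variables. Each variable occurs in at most two derivatives. So $\nabla g$ is $C$-Lipschitz and $\|\nabla g\|^2\le CT$. Since $U(u)\le u_+$ and $W(v)\ge v_+-2$,
$$g(x)\ge-4T-\sum_t|u_t-v_t|.\tag{14}$$
If $v_T=0$, let $t\ge1$ be the first index with $v_t<1$. Then (13) gives $\partial_{u_t}g=-1$ and $\partial_{v_t}g\le0$. Therefore
$$\langle\nabla g(x),w_t\rangle\le-1.\tag{15}$$

We now truncate $g$ from below. Let $\Theta(s)=s$ for $s\ge-5T$. Let $\Theta'$ vanish below $-6T$ and be linear on $[-6T,-5T]$. Put $f=\Theta\circ g$. Then $f(0)-\inf f\le6T$. Since $\Theta'$ is $(1/T)$-Lipschitz and $\|\nabla g\|^2\le CT$, the gradient of $f$ is $L_0$-Lipschitz for an absolute constant $L_0\ge1$. By (12) and (14),
$$\nabla f(x)=\nabla g(x)\quad\text{whenever }\delta(x)\le\tfrac14.\tag{16}$$
Give every agent the function $f_i(x)=(L\varsigma^2/L_0)f(x/\varsigma)$, where $\varsigma^2=L_0\Delta/(6LT)$. Assumptions 2–4 hold with exact gradients.

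**Step 3: Progress.** By (13), $\partial_{v_t}g=0$ when $v_t=0$. Also $\partial_{u_t}g=0$ when $v_{t-1}=u_t=0$. The proximal map of $h_i$ averages the pairs $(a_{t,j},b_{t,j+\phi(i)})$. Consequently, block $t+1$ remains unknown until some agent queries a point with $v_t\ne0$.

Suppose a coordinate of block $t$ first becomes known after $k_t$ rounds. Let $I_s=\{-s,\dots,N-1+s\}$. We claim that, after $k_t+s$ rounds with $0\le s\le N$, agent $i$ knows coordinates of $a_t$ only in $I_s$, and coordinates of $b_t$ only in $I_s+\phi(i)$.

The proximal map of agent $i$ preserves these sets. They force $v_t=0$, so a gradient call adds only coordinates of $a_t$ in $I_0$ to this block. For a neighbor $j$, we have $I_s+\phi(j)\subseteq I_{s+1}+\phi(i)$. The claim follows by induction.

Thus $k_{t+1}>k_t+N$, and every output formed within $TN$ rounds has $v_T=0$.

**Step 4: Residual.** Write these outputs as $\varsigma x_i$. We may assume $x_i\in X_i$, since otherwise $\mathcal R=\infty$. Let $\delta_0^2=\frac1n\sum_i\|x_i-\bar x\|^2$.

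If $\delta_0\ge1/(6L_0)$, the disagreement term gives $\mathcal R\ge(L\varsigma/(6L_0))^2$.

Otherwise, $\delta(\bar x)\le\delta_0\le1/4$. Apply (15) and (16) at $\bar x$. All subgradients of the $h_i$ are orthogonal to $w_t$, and
$$\Big\langle\frac1n\sum_i\nabla f(x_i),w_t\Big\rangle\le-1+\sqrt8L_0\delta_0\le-\frac12.$$
The first term of $\mathcal R$ is then at least $(L\varsigma/(6L_0))^2$.

In both cases, $\mathcal R\ge L\Delta/(216L_0T)$. Choose $T=\lfloor L\Delta/(432L_0\epsilon)\rfloor$, which is at least $n$ when $c_0$ is small. Then $\mathcal R\ge2\epsilon$ throughout the first $TN\ge\sqrt{\mathfrak s}\,T^{3/2}$ rounds, for every realization of the algorithm. This proves (a).

**Part (b).** By [3, Theorem 3], for $\varepsilon\le c_0\sqrt{L\Delta}$, finding $x$ with $\mathbb E\|\nabla f(x)\|\le\varepsilon$ requires $\Omega(L\Delta\sigma\varepsilon^{-3}+\sigma^2\varepsilon^{-2})$ samples in the worst case. This holds for initial gap $\Delta$, variance $\sigma^2$ and mean-squared smoothness $L$, and for any randomized algorithm that evaluates each sample at a fixed number of points simultaneously.

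Give all agents this $f$, with $h_i=0$. Then $\|\nabla f(\bar x)\|^2\le2\mathcal R$. A single machine can simulate the network, so the bound with $\varepsilon=\sqrt{2\epsilon}$ applies to the total number of samples.

**Part (c).** The blocks of $M^{\mathrm T}\boldsymbol\alpha$ sum to zero. For $L=1$ and $\mathbf s\in\partial H(\mathbf y)$,
$$\frac1n\Big\|\sum_i(\nabla f_i(y_i)+s_i)\Big\|^2\le3\big(\|\nabla F(\mathbf x)-A^{\mathrm T}\boldsymbol\lambda\|^2+\|\mathbf s+\boldsymbol\beta\|^2+\|\mathbf x-\mathbf y\|^2\big).$$
Since $\lambda_2(M^{\mathrm T}M)\ge1$, we also have $\sum_i\|y_i-\bar y\|^2\le2\|\mathbf x-\mathbf y\|^2+2\|M\mathbf x\|^2$. Hence $\mathcal R(\mathbf y)\le5\mathcal K$, and both bounds transfer.

For the last claim, take $p=1$, $h_i=0$ and $f_i(x,\xi)=x^2/2+(\mu_i+\xi)x$. Here $\xi\sim\mathcal N(0,\sigma^2)$, and $\mu_i=\pm\sqrt{7\epsilon}$ with independent uniform signs. The initial gap per agent is $7\epsilon/2\le\Delta$.

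The first term of $\mathcal K$ is the average squared error of $(A^{\mathrm T}\boldsymbol\lambda)_i-x_i$ as an estimate of $\mu_i$. With at most $\sigma^2/(7\epsilon)$ samples per agent, any test of the sign of $\mu_i$ errs with probability at least $\Pr(\mathcal N(0,1)>1)>1/7$. Thus $\mathbb E\mathcal K>\epsilon$. $\blacksquare$

### J. Proof of Proposition 1

(a) Let $\bar{\mathbf x}=\mathbf 1\otimes\bar x$ and $\delta=\|\mathbf x-\bar{\mathbf x}\|$. Jensen's inequality gives $H(\mathbf x)\ge H(\bar{\mathbf x})-\sqrt nZ\delta$. Also $\|\nabla F(\bar{\mathbf x})\|\le\sqrt nZ+L\|\mathbf x-\mathbf x^0\|$. By smoothness and Young's inequality,
$$\begin{aligned}\Psi(\mathbf x)&\ge\Psi(\bar{\mathbf x})-2\sqrt nZ\delta-L\|\mathbf x-\mathbf x^0\|\delta-\tfrac L2\delta^2\\&\ge\Psi(\mathbf x^0)-n\Delta_0-\frac{2nZ^2}{LT}-\frac L{32T}\|\mathbf x-\mathbf x^0\|^2-9LT\delta^2.\end{aligned}$$
The condition on $\ell$ gives $9LT\delta^2\le\frac\rho4\|\mathbf x\|_\Lambda^2$, which proves (4). For $T=2L\Delta_0/\epsilon$ and $\epsilon\le(L\Delta_0/Z)^2$, we have $2Z^2/(LT)\le\Delta_0$.

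(b) In Appendix I, take $T=1$, let $N$ be arbitrary, and use $g$ in place of $f$ and $\Delta_0$ in place of $\Delta$. Since $\phi$ takes two consecutive values, $a_1$ is constant on $\bigcap_iX_i$. There $u_1=v_1$, so (14) bounds the gap of (1) by $n\Delta_0$. Steps 3 and 4 now apply without (12) or (16). They give $\mathcal R\ge L\Delta_0/(216L_0)$ for $N$ rounds. $\blacksquare$
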